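# Expressive power of nested definitions under ultimate approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Templates for FO(ID) lead to definitions that occur in the bodies of other definitions. Dasseville, van der Hallen, Janssens and Denecker (2015) give these a meaning by ultimate approximation, and state that the resulting logic FO(ID\*) has polynomial data complexity. We show that FO(ID\*) is exactly as expressive as second order logic, on all structures. On finite structures, definitions of nesting depth $d+1$ capture $\Pi^p_d$ for $d\ge1$. We then turn to formulas in which every definition is paradox-free. Nested monotone and ordered inductions remain polynomial, but iterated inductions of depth two express every UP property of ordered structures. On finite ordered structures with built-in relations, paradox-free formulas capture exactly PH/poly. They cannot express that an unordered set has even size, and they cannot search a black box. Over the natural numbers they define all $\Sigma^1_2$ sets, and whether they reach full second order logic is independent of ZFC.

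## 1 Introduction

A specification language is easier to use when a recurring concept can be defined once and called wherever it is needed. In FO(ID), first order logic with rule sets under the well-founded semantics, the standard example is transitive closure. A template for it contains an inductive definition, and it may be called from the body of another one. Templates therefore lead to nested definitions.

The outer definition is evaluated through partial interpretations, so the inner one needs a truth value while its symbols are only partly known. Dasseville et al. (2015) obtain this value by *ultimate approximation*: a construct is true if it is true in all completions, and false if it is false in all of them. They call the resulting logic FO(ID\*). They state that model checking it is polynomial, and this underlies their conclusion that simple templates cost nothing in complexity.

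Two small examples show that the mechanism is far stronger. In both, □ψ is a nested definition that only tests a formula ψ (Section 5.1), and ψ may mention X.

```
let { X(x) ← ⊤ } in { X(x) ← □ψ }
```
*Listing 1: ψ holds for every relation X.*

```
{ X(x) ← □(ψ ⇒ X(x)) }
```
*Listing 2: X is the least relation that satisfies ψ, if there is one.*

Listing 1 exploits rule sets whose well-founded model may be three-valued. A natural response is to admit only *paradox-free* definitions, whose well-founded model is always two-valued. These are the definitions that FO(ID) is meant to express. Listing 2 is paradox-free whenever the least relation exists, however hard that relation is to find.

Our aim is to determine what nesting expresses, with and without this restriction.

In the first part we prove that FO(ID\*) is second order logic (Theorem 5.3), and match nesting depth with the polynomial hierarchy (Theorem 5.5). The polynomial bound is thus false unless P = NP.

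The second part concerns paradox-free formulas. Of the classical forms of definition, monotone and ordered inductions can be nested at polynomial cost, while iterated inductions cannot unless P = UP (Theorem 6.3). On finite ordered structures with one random built-in relation, paradox-free formulas express the whole polynomial hierarchy (Theorem 6.4). Two unconditional limits explain the role of the order and of the built-in relation (Theorems 6.6 and 6.7). Finally, over the natural numbers, ZFC does not decide whether excluding paradoxes costs any expressive power (Theorem 6.8).

## 2 Related Work

Definitions without nesting are well understood. They are evaluated in polynomial time on finite structures, and the well-founded semantics defines the $\Pi^1_1$ sets over the natural numbers (Schlipf 1995). Hou et al. (2010) nest least and greatest fixpoint definitions, which yields a fixpoint logic. Charalambidis et al. (2025) show that higher order rules under the well-founded semantics capture the exponential time classes. Dasseville et al. (2016) later proposed a typed higher order logic with definitions. Our results concern the semantics of the 2015 paper.

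That ultimate approximation can be expensive is known. Denecker et al. (2004) place the ultimate well-founded model of a propositional program in $\Delta^p_2$. Nesting is also known to reach the polynomial hierarchy under stable semantics (Bogaerts et al. 2016; Amendola et al. 2019). There, the choice among stable models supplies the quantifiers. A paradox-free definition has one model and offers no such choice.

We use well-founded inductions (Denecker and Vennekens 2007) and grounded fixpoints (Bogaerts et al. 2015), and reprove the facts we need. The link between implicit definitions and UP is due to Kolaitis (1990).

Theorem 6.4 builds on the isolation method of Valiant and Vazirani (1986), with highly independent hash functions as in Bellare et al. (2000). Making a few witnesses unique by listing them all is familiar from guarded access to UP (Cai et al. 1993). Theorem 6.7 adapts the certificate argument of Blum and Impagliazzo (1987).

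## 3 Preliminaries

**Interpretations.** Vocabularies are first order unless stated otherwise, and domains are non-empty. Variables are treated as constants. A *partial interpretation* gives each predicate atom one of the values **t**, **f** and **u**. It is *exact* if **u** does not occur.

We write $I\le_p J$ if $J$ arises from $I$ by deciding some unknown atoms. A *completion* of $I$ is an exact $J\ge_p I$. The interpretation $I[U{:}v]$ is $I$ with the atoms of $U$ set to $v$.

**Formulas.** The formulas of FO(ID\*) are

$$\varphi ::= \top \mid P(\bar t)\mid t=t'\mid \neg\varphi\mid\varphi\wedge\varphi\mid\exists x\,\varphi\mid\Delta\mid \text{let }\Delta\text{ in }\varphi .$$

A *definition* $\Delta$ is a finite set of rules $P(\bar x)\leftarrow\varphi$, with $\bar x$ universally quantified. The heads of its own rules are its *defined symbols*, and its other free symbols are its *parameters*. The defined symbols are free in the formula $\Delta$ and bound in let $\Delta$ in $\varphi$.

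The *depth* of a definition is one plus the largest depth of its bodies. The depth of any other formula is the largest depth of a definition in it, or 0 if there is none.

**Well-founded interpretations.** Fix $\Delta$ and a *context*, that is, an exact interpretation of its parameters. Let $I$ range over partial interpretations of the defined atoms. For a defined atom $a$, let $\varphi_a$ be the disjunction of the corresponding instances of rule bodies.

A set $U$ of unknown atoms is *unfounded* in $I$ if $\varphi_a$ is false in $I[U{:}\mathbf f]$ for all $a\in U$. We call $I$ *closed* if every atom whose body is true in $I$ is true in $I$. Following Dasseville et al., $I$ is *partial stable* if:

1. each atom $a$ has the value of $\varphi_a$ in $I$;
2. $I[A{:}\mathbf u][U{:}\mathbf t]$ is not closed for any non-empty set $A$ of true atoms and any set $U$ of unknown atoms;
3. only the empty set is unfounded in $I$.

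The *well-founded interpretation* is the $\le_p$-least partial stable one.

**Truth values.** Connectives and quantifiers follow Kleene's tables. In an exact interpretation, $\Delta$ is true if the defined symbols have their well-founded values, and false otherwise. In a partial interpretation, $\Delta$ is true if it is true in all completions, false if it is false in all completions, and unknown otherwise.

The formula let $\Delta$ in $\varphi$ means $\exists\bar S(\Delta\wedge\varphi)$, where $\bar S$ ranges over exact values of the defined symbols. Every formula is $\le_p$-monotone, and two-valued on exact interpretations. Formulas are *equivalent* if they agree on exact interpretations.

**Paradox-free formulas.** A definition is *paradox-free* in a context if its well-founded interpretation is exact. Let $\mathcal K$ be a class of structures. A *context over* $\mathcal K$ takes the domain, and the values of the symbols of $\mathcal K$, from a member of $\mathcal K$. All other parameters are arbitrary.

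A formula is *paradox-free over* $\mathcal K$ if every definition in it, at any depth, is paradox-free in every context over $\mathcal K$. Dasseville et al. allow *let* only for paradox-free definitions. Our constructions obey this rule over the classes concerned, and our upper bounds for FO(ID\*) do not need it.

Non-recursive definitions are paradox-free in all contexts. So are definitions with first order bodies that are positive in the defined symbols. The latter define least fixpoints.

**Complexity.** On finite structures, $\Pi^1_d$ sentences capture $\Pi^p_d$ for $d\geq 1$, and second order logic captures PH (Stockmeyer 1976). Finite ordered structures have domain $\{0,\dots,n-1\}$ with $n\ge2$. On them, every polynomial time property is first order in the least fixpoint of one positive first order rule (Immerman 1999). It is therefore expressed by a paradox-free formula.

## 4 Well-founded inductions for nested rule sets

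Fix a definition and a context. The results of this section use only that bodies are $\le_p$-monotone, and two-valued on exact interpretations.

**Definition 4.1.** A *true step* leads from $I$ to $I[U{:}\mathbf t]$, where $U$ is a set of unknown atoms whose bodies are true in $I$. A *false step* leads to $I[U{:}\mathbf f]$, where $U$ is unfounded in $I$. A step is *proper* if $U\ne\emptyset$.

An *induction* $(I_\alpha)$ starts with all atoms unknown, proceeds by proper steps, and takes least upper bounds at limits. It is *terminal* if no proper step applies to its last element.

A union of unfounded sets is unfounded. The *canonical* induction takes the largest true step if that is proper, and otherwise the largest false step, until neither is proper.

**Proposition 4.2.** *Every terminal induction ends in the well-founded interpretation.*

*Proof.* Let $W$ be the last element. Conditions 1 and 3 hold for $W$ by monotonicity and terminality. For condition 2, take an atom of $A$ that was made true first. Its body was true at a stage below $W[A{:}\mathbf u][U{:}\mathbf t]$, so that interpretation is not closed.

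Let $J$ be partial stable. We show that all stages are below $J$. Limits preserve this, and so do true steps, by condition 1.

Consider a false step from $I\le_pJ$ with set $U$, and let $A$ be the set of atoms of $U$ that are true in $J$. The interpretations $J[A{:}\mathbf u]$ and $I[U{:}\mathbf f]$ have a common completion. Hence no atom of $U$ has a true body in $J[A{:}\mathbf u]$. Any other atom with a true body there is true in $J$ and lies outside $A$. So $J[A{:}\mathbf u]$ is closed, and $A=\emptyset$ by condition 2.

The atoms of $U$ that are unknown in $J$ now form an unfounded set of $J$. By condition 3 there are none. ∎

We identify an exact interpretation of the defined atoms with its set of true atoms.

**Proposition 4.3.** *An exact $M$ is the well-founded interpretation iff from every non-exact $I\le_pM$ some proper step leads to an interpretation below $M$.*

*Proof.* If such steps exist, they form an induction that ends in $M$.

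Conversely, take an induction that ends in $M$. Its first stage not below $I$ arises by a step from a stage below $I$, with some set $U$. The atoms of $U$ that are decided in $I$ have the values this step gives them, since $I\le_pM$. The remaining atoms of $U$ give a proper step from $I$, by monotonicity. ∎

For exact $X$, let $T(X)$ be the set of atoms whose body is true in $X$. Call a non-empty $D\subseteq X$ a *loop* of $X$ if $T(X\setminus D)\cap D=\emptyset$.

**Proposition 4.4.** *Suppose the well-founded interpretation $M$ is exact. Then $M$ is a fixpoint of $T$ without loops. Every other fixpoint $X$ has a loop $D(X)$ that is defined from $X$ and the context without any choices.*

*Proof.* Condition 1 makes $M$ a fixpoint. Let $\emptyset\neq D\subseteq M$, and let $a\in D$ be made true first. Then $M\setminus D$ completes the preceding stage, so $a\in T(M\setminus D)$.

Let $X\ne M$ be a fixpoint. In the canonical induction there is a first step after which $X$ is no longer a completion. It is not a true step, because $T(X)=X$. So it is a false step from some $I$, with a set $U$ that meets $X$. Put $D(X)=U\cap X$. Then $X\setminus D(X)$ completes $I[U{:}\mathbf f]$, so its image under $T$ avoids $U$. ∎

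## 5 Nested definitions and second order logic

### 5.1 Building quantifiers from definitions

Call a formula *sharp* if it has a value **t** or **f** in a partial interpretation whenever it has that value in all completions. Definitions and their negations are sharp.

**Definition 5.1.** For a fresh propositional symbol $s$, let $\Box\psi$ be

$$\text{let }\{s\leftarrow\top\}\text{ in }\{s\leftarrow\psi\}.$$

The first definition forces $s$ to be true. With $s$ true, the second holds in an exact interpretation iff $\psi$ does. So $\Box\psi$ is sharp and equivalent to $\psi$. Both definitions are non-recursive.

For a tuple $\bar X$ of predicate symbols, $\{\bar X\leftarrow\beta\}$ denotes the definition with a rule $X_i(\bar x)\leftarrow\beta$ for each $i$, where $\bar x$ is fresh.

**Proposition 5.2.** *Let $\beta$ be sharp. In an exact interpretation in which all $X_i$ are full relations, $\{\bar X\leftarrow\beta\}$ is true iff $\forall\bar X\,\beta$ is true.*

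*Proof.* If $\beta$ holds for all $\bar X$, it is true when all defined atoms are unknown. One true step then makes all $X_i$ full.

Conversely, an induction that ends in the full relations has only true steps. Its first step requires $\beta$ to be true when all defined atoms are unknown. By monotonicity, $\beta$ holds for all $\bar X$. ∎

**Theorem 5.3.** *FO(ID\*) and second order logic have the same expressive power on the class of all structures.*

*Proof.* Translate second order formulas from the inside out, replacing $\forall X\,\psi$ by

$$\text{let }\{X\leftarrow\top\}\text{ in }\{X\leftarrow\Box\psi\}.$$

This preserves equivalence by Proposition 5.2.

For the converse, represent a partial relation by two exact ones. By induction on $\varphi$, the statements "$\varphi$ is true" and "$\varphi$ is false" are second order properties of these pairs. Indeed, conditions 1–3, leastness, completions and *let* all quantify only over relations on the domain. ∎

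The first translation needs only definitions with one rule. The proof also does not depend on the order of $X$. If second order predicates may be defined and introduced by *let*, with partial arguments evaluated by ultimate approximation, the same proof identifies SO(ID\*) with third order logic.

### 5.2 Nesting depth

**Proposition 5.4.** *Fix a formula $\varphi$ of depth at most $e$, where $e\ge1$. On finite domains:*

1. *the value of $\varphi$ in an exact interpretation, and the well-founded interpretation of each definition in $\varphi$, can be computed in polynomial time with a $\Sigma^p_{e-1}$ oracle;*
2. *for partial interpretations, "$\varphi$ is not true" and "$\varphi$ is not false" are both in $\Sigma^p_e$.*

*Proof.* We use induction on $e$, and then on $\varphi$. Formulas of depth 0 are evaluated in polynomial time.

The canonical induction has polynomially many steps. To find the largest unfounded set, start with the set $U$ of all unknown atoms. Then repeatedly remove an atom whose body is not false in $I[U{:}\mathbf f]$. This takes polynomially many evaluations of bodies, which have depth at most $e-1$. Part 1 follows.

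For part 2 and a definition, guess a completion and apply part 1. The connectives and first order quantifiers are immediate.

The formula let $\Delta$ in $\psi$ is not false iff, for some $\bar S$, neither $\Delta$ nor $\psi$ is false. It is true iff some $\bar S$ makes both true. The only candidate for this $\bar S$ is the well-founded interpretation in one fixed completion of the parameters, and part 1 computes it. So the formula is not true iff this candidate is not exact or leaves $\Delta$ or $\psi$ not true. ∎

**Theorem 5.5.** *Let $d\ge1$. On finite structures, the sentences*

$$\text{let }\{\bar S\leftarrow\top\}\text{ in }\Delta\qquad\text{with $\Delta$ of depth at most } d+1$$

*express exactly the properties in $\Pi^p_d$. All sentences of depth $d+1$ have data complexity in $\Delta^p_{d+1}$. Hence the depth hierarchy collapses on finite structures iff the polynomial hierarchy does.*

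*Proof.* Write a $\Pi^1_d$ sentence as $\forall\bar X_1\neg\forall\bar X_2\cdots\neg\forall\bar X_d\,\psi$ with $\psi$ first order. Put

$$\Delta_d=\{\bar X_d\leftarrow\{s\leftarrow\psi\}\},\qquad \Delta_i=\{\bar X_i\leftarrow\neg\Delta_{i+1}\}\quad(i<d).$$

The bodies of the $\Delta_i$ are sharp. Suppose $s$ is true and $\bar X_i,\dots,\bar X_d$ are full. By downward induction and Proposition 5.2, $\Delta_i$ is then true iff the subformula starting at $\forall\bar X_i$ is true. Take $\Delta=\Delta_1$, which has depth $d+1$, and let $\bar S$ list $s$ and all $\bar X_i$.

For the upper bound, let $M$ be the given value of the defined symbols. By Proposition 4.3, $\Delta$ is false iff there is a non-exact $I\le_pM$ such that:

- no atom of $M$ that is unknown in $I$ has a true body in $I$, and
- no non-empty unfounded set of $I$ avoids $M$.

The second condition holds iff the unknown atoms outside $M$ can be listed as $a_1,\dots,a_r$ so that $\varphi_{a_i}$ is not false in $I[\{a_i,\dots,a_r\}{:}\mathbf f]$ for any $i$. For one direction, choose the $a_i$ successively. For the other, consider the first $a_i$ in a supposed unfounded set.

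Guessing $I$ and this list gives a $\Sigma^p_d$ test, by Proposition 5.4. That proposition also gives the bound $\Delta^p_{d+1}$. ∎

These sentences also belong to the fragments ESO(ID\*) and ASO(ID\*) of Dasseville et al. The bounds NP and co-NP stated for those fragments therefore fail unless PH = NP.

**Example 5.6.** The transitive closure template already causes hardness. Let `tc(P,Q)` abbreviate `{Q(x,y) ← P(x,y) ∨ ∃z (Q(x,z) ∧ Q(z,y))}`, and let Req and Forb be disjoint.

```
{ r      ← ¬tc(P,Q).
  P(x,y) ← E(x,y) ∨ (r ∧ Opt(x,y)).
  Q(x,y) ← Req(x,y) ∨ (r ∧ ¬Forb(x,y)). }
```

Before $r$ is decided, an induction can establish exactly that $E\subseteq P\subseteq E\cup\mathit{Opt}$, and that $Q$ contains Req and avoids Forb. So $r$ is derived iff no such $P$ has such a $Q$ as its transitive closure. In that case all atoms get decided.

Given a CNF formula, take a node for each clause, two nodes $\ell^{in},\ell^{out}$ for each literal, and a sink.

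- $E$ has the edges $c\to\ell^{in}$ for $\ell\in c$, the edges $\ell^{out}\to\text{sink}$, and the edges $x^{out}\to(\neg x)^{in}$ for variables $x$.
- Opt has the edges $\ell^{in}\to\ell^{out}$.
- Req has the pairs $(c,\text{sink})$.
- Forb has the pairs $(x^{in},(\neg x)^{out})$.

An admissible $P$ selects a consistent set of literals that meets every clause. Model checking this definition is therefore co-NP-hard.

## 6 Paradox-free definitions

### 6.1 Least solutions

Given a formula $\psi$, a predicate symbol $X$ and values for the other symbols, a *solution* is a value of $X$ that satisfies $\psi$.

**Definition 6.1.** For fresh $\bar x$, let $L_\psi=\{X(\bar x)\leftarrow\Box(\psi\Rightarrow X(\bar x))\}$.

**Proposition 6.2.** *$L_\psi$ is paradox-free in a context iff $\psi$ has a $\subseteq$-least solution or no solution. It then defines the least solution, or the full relation, respectively.*

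*Consequently, suppose $\psi$ is paradox-free over $\mathcal K$ and has a least solution or none in every context over $\mathcal K$. Then* let $L_\psi$ in $\psi$ *is paradox-free over $\mathcal K$, and equivalent there to $\exists X\,\psi$.*

*Proof.* The operator $T$ maps each solution to itself and every other relation to the full relation. Let $A$ be the intersection of all solutions, which is full if there are none. The body is sharp, so the largest initial true step makes exactly $A$ true. Call the result $I$.

If $A$ is full, $I$ is exact. If $A$ is a solution, then $T(A)=A$, so the complement of $A$ is unfounded. The induction again ends in $A$.

Otherwise $I$ is terminal and not exact. No proper true step applies, because every solution completes $I$. No proper false step applies, because $A$ completes each $I[U{:}\mathbf f]$ and $T(A)$ is full. ∎

In particular, every implicit definition by a paradox-free formula can be made explicit by a paradox-free formula.

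### 6.2 Monotone, ordered and iterated inductions

Denecker and Vennekens (2014) distinguish three forms of inductive definition. On a finite domain and in a given context, we describe them through the operator $T$. A definition is:

- *monotone* if $T$ is monotone;
- *ordered* if the atoms can be ranked so that whether $a\in T(X)$ depends only on atoms of lower rank;
- *iterated* if they can be ranked so that whether $a\in T(X)$ depends only on atoms of at most the same rank, and monotonically on those of the same rank.

**Theorem 6.3.**

1. *Let $\varphi$ be paradox-free over a class $\mathcal K$ of finite structures. If each of its definitions is monotone or ordered in each context over $\mathcal K$, then $\varphi$ can be evaluated on $\mathcal K$ in polynomial time.*
2. *Every UP property of finite ordered structures is expressed by a sentence of depth two that is paradox-free in all finite contexts. In each such context, its definitions are iterated with at most two ranks.*

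*Proof.* For part 1, assume inductively that $T$ is computable in polynomial time. Let $N$ be the number of defined atoms and $M$ the well-founded interpretation.

If the definition is ordered, $T^N(\emptyset)$ is its only fixpoint, so it equals $M$. If it is monotone, $T^N(\emptyset)$ is its least fixpoint. Then $M\setminus T^N(\emptyset)$ is empty, since otherwise it would be a loop of $M$.

For part 2, the proof of Fagin's theorem gives a first order $\psi(X)$ whose solutions correspond one to one to the accepting computations of the machine (see Kolaitis 1990). Add to $\psi$ the statement that $<$ is a linear order with at least two elements. Then $\psi$ has at most one solution in every finite context, and let $L_\psi$ in $\psi$ expresses the property.

If there is no solution, $T$ is constant. If $A$ is the solution, give its atoms rank 0 and all others rank 1. An atom of $A$ lies in $T(X)$ for every $X$. Any other atom lies in $T(X)$ iff $X\ne A$. For fixed $X\cap A$, this condition is monotone in $X\setminus A$. ∎

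So polynomial evaluation of these iterated inductions would imply P = UP. What makes them hard is that the ranking is not known in advance.

### 6.3 Reaching the polynomial hierarchy

Proposition 6.2 simulates a quantifier only if there is a least witness. The usual isolation of witnesses does not suffice here, because each failed attempt could produce a paradox. We need one ranking of witnesses that succeeds in every context.

**Theorem 6.4.** *Let $Q$ be a PH property of finite ordered structures. There is a sentence $\varphi$ with one extra relation symbol $R$ such that the following holds for each $n\ge2$. For all but a fraction $2^{-n}$ of the values of $R$ on $\{0,\dots,n-1\}$, the sentence is paradox-free over $(\{0,\dots,n-1\},<,R)$ and defines $Q$ on all inputs of size $n$.*

We use the following bound (Bellare and Rompel 1994). Let $t\ge4$ be even, and let $Z$ be a sum of $t$-wise independent variables in $[0,1]$, with mean $\mu$. Then, for $A>0$,

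$$\Pr[\,|Z-\mu|\ge A\,]\le 8\left(\frac{t\mu+t^2}{A^2}\right)^{t/2}.$$

*Proof.* Express $Q$ by a second order sentence built from a first order formula by $\neg$ and quantifiers $\exists Y$, all of one arity $m\geq 1$. Identify the values of $Y$ with strings of length $\ell=n^m$.

For each subformula $\exists Y\theta$ and each value of its free symbols, consider the set $S\subseteq\{0,1\}^\ell$ of solutions of $\theta$. There are at most $2^{p(n)}$ such sets, for some polynomial $p$. They do not depend on $R$.

*Choosing the hash function.* Let $t$ be the least even number with $t\ge p(n)+n+4$, and put $K=32t$. Give $R$ an arity large enough to encode a polynomial $h$ of degree below $t$ over $\mathrm{GF}(2^\ell)$. This field can be constructed in polynomial time (Shoup 1990). For random $R$, the values $h(Y)$ are uniform and $t$-wise independent.

Read these values as integers, and put

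$$S_j=\{Y\in S\mid h(Y)<2^j\}\qquad(0\le j\le\ell).$$

Call $R$ *good* if, for each non-empty $S$ in our family, the first non-empty $S_j$ has at most $K$ elements.

This is automatic when $|S|\le K$. Otherwise choose $j$ such that $\mu=|S|\,2^{j-\ell}$ satisfies $8t\le\mu<16t$. The bound with $A=\mu$ gives $0<|S_j|<K$, except with probability

$$8\,(1/8+1/64)^{t/2}\le 8\cdot2^{-t}.$$

The sets $S_j$ increase with $j$, so the first non-empty one is then small enough. By a union bound, $R$ is good with probability at least $1-2^{-n}$.

*Creating a least witness.* A *rank* is a pair $(j,k)$ with $0\le j\le\ell$ and $1\le k\le K$. Order the ranks by increasing $j$, and for equal $j$ by decreasing $k$. A *bundle* of rank $(j,k)$ is a set of $k$ strings $Y$ with $h(Y)<2^j$.

Encode a bundle with its rank as a bit string that has one block of length $K\ell+1$ for each rank:

- the blocks of earlier ranks contain only ones;
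- the block of its own rank lists the $k$ strings in increasing order, followed by zeros;
- the blocks of later ranks contain only zeros.

The rank is that of the first block containing a zero, so codes can be recognised and decoded in polynomial time. Padded with zeros, they are relations $X$ of a fixed arity.

Let $R$ be good and $S\ne\emptyset$, and let $S_j$ be the first non-empty level. Among the bundles contained in $S$, the earliest rank is $(j,|S_j|)$, and $S_j$ is the only bundle of that rank. Every other code of a bundle in $S$ has only ones in this block and all earlier blocks. So the code of $S_j$ at this rank is $\subseteq$-least. If $S=\emptyset$, no bundle is contained in $S$.

*Translating the sentence.* We translate each subformula into one that is paradox-free and equivalent to it whenever $R$ is good. First order formulas and negation need no work. Suppose $\theta'$ translates $\theta$, and let $\chi(X)$ be

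$$\mathit{Code}(X)\wedge\forall\bar\imath\,\big(\mathit{Used}(X,\bar\imath)\Rightarrow\text{let }\{Y(\bar y)\leftarrow \mathit{Entry}(X,\bar\imath,\bar y)\}\text{ in }\theta'\big).$$

Here *Code* says that $X$ is a code, *Used* that its list has an entry with number $\bar\imath$, and *Entry* that bit $\bar y$ of this entry is one. These are polynomial time properties, so paradox-free formulas express them. The displayed definition is non-recursive.

Thus $\chi$ is paradox-free, and its solutions are the codes of bundles contained in $S$. It has a least solution if $S\ne\emptyset$, and none otherwise. By Proposition 6.2, let $L_\chi$ in $\chi$ translates $\exists Y\theta$. ∎

**Corollary 6.5.** *On finite ordered structures with built-in relations, paradox-free sentences capture exactly PH/poly. Moreover, if every sentence can be evaluated in polynomial time on the finite structures over which it is paradox-free, then PH = BPP.*

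*Proof.* The upper bound is Proposition 5.4. For the lower bound, treat the advice as an input relation in Theorem 6.4. Then fix the advice and a good $R$ for each $n$. For the last statement, choose $R$ at random and run the evaluator within its time bound. ∎

### 6.4 Two limits

Theorem 6.4 uses an order and a built-in relation. Without an order, paradox-free formulas are strictly weaker than FO(ID\*).

**Theorem 6.6.** *A sentence over the empty vocabulary that is paradox-free over the finite sets has the same value on all sufficiently large finite sets. In particular, none expresses that the domain has even size.*

*Proof.* We prove a statement about formulas. Let $\bar z$ be a tuple of variables that includes the free variables of $\varphi$. Fix the equality type of $\bar z$, and interpret each free predicate by a fixed quantifier-free equality formula with parameters $\bar z$. We claim that the value of $\varphi$ is eventually independent of the size of the domain.

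Atoms and connectives are immediate. For a quantifier, there are finitely many ways to extend the equality type, and large sets realise all of them.

Consider a definition. Its context is invariant under the permutations that fix $\bar z$. Hence so is its well-founded interpretation $M$, and so is $D(X)$ for every invariant fixpoint $X\neq M$. By Proposition 4.4, $M$ is the only invariant fixpoint without an invariant loop.

The invariant relations are given by finitely many equality formulas. For each of these, being such a fixpoint is a finite Boolean combination of values of rule bodies, in interpretations of the kind covered by the claim. By induction, these values are eventually constant. So $M$ is eventually given by one fixed equality formula. This settles both $\Delta$ and let $\Delta$ in $\psi$. ∎

Next we show that an argument that treats the quantified formula as a black box cannot remove the random choice of $R$. Allow atoms $B(Y)$, where $B$ is a second order predicate that is never defined or bound, and $Y$ has positive arity. On partial arguments, $B$ may be extended in any $\le_p$-monotone way.

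**Theorem 6.7.** *Let $\mathcal K$ be a class of finite structures, and let $\varphi$ be paradox-free over $\mathcal K$ for every value of $B$. Once a member of $\mathcal K$ and all other free symbols are fixed, a decision tree determines the value of $\varphi$ by reading polynomially many values of $B$. Hence $\varphi$ does not express $\exists Y B(Y)$ on arbitrarily large members of $\mathcal K$.*

*Proof.* We use induction on $\varphi$. The only non-trivial task is to compute the well-founded interpretation $M$ of a definition. Let it have $N$ defined atoms. By induction, each test $a\in T(X)$ has a decision tree of polynomial depth $q$.

We maintain a partial interpretation $I$, initially all unknown, such that $I\le_pM$ for every $B$ consistent with the answers so far.

A *chain* is a sequence $a_1,\dots,a_r$ of distinct unknown atoms with the following property. Each $a_i$ lies in $T(X_i)$ for some completion $X_i$ of $I$ whose newly true atoms are among $a_1,\dots,a_{i-1}$. For each unknown atom $a$, consider two statements about $B$:

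- $\mathrm{True}(a)$: we have $a\in T(X)$ for all completions $X$ of $I$;
- $\mathrm{False}(a)$: no chain contains $a$.

If $\mathrm{True}(a)$ holds, then $a\in T(M)=M$.

If $\mathrm{False}(a)$ holds, then $a\notin M$. To see this, let $U$ be the set of unknown atoms that are in no chain. Chains can be concatenated, dropping repetitions, so $T(X)$ avoids $U$ for all completions $X$ of $I[U{:}\mathbf f]$. Thus $U\cap M$ would be a loop of $M$ if it were non-empty.

If $I$ is not exact, at least one statement holds. Indeed, Proposition 4.3 gives a proper step. A true step gives some $\mathrm{True}(a)$. A false step gives some $\mathrm{False}(a)$, because no chain can enter an unfounded set.

There are $m\le2N$ statements. Each fails iff $B$ extends one of its *certificates*, which are partial assignments to at most $k=Nq$ positions of $B$. Call a certificate *live* if it agrees with the answers so far, and let its *width* be its number of unread positions. If some statement has no live certificate, it holds, and we extend $I$.

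Otherwise, choose a maximal collection of mutually consistent live certificates, at most one for each statement. It misses some statement, since otherwise all statements would fail for some $B$ consistent with the answers. Read all positions in the collection, at most $mk$ in total.

By maximality, each live certificate of a missed statement conflicted with the collection on an unread position. So that statement has no live certificate left, or the largest width of its live certificates has dropped. The sum of these largest widths is at most $mk$. After at most $mk+1$ rounds we can therefore extend $I$.

In total we read at most $Nmk(mk+1)$ values. By contrast, deciding $\exists Y B(Y)$ requires exponentially many when $B$ is empty. ∎

### 6.5 The natural numbers

On $\mathbb N=(\mathbb N,+,\times)$, uniformisation takes the place of hashing. Formulas may have free relation symbols. We use three classical facts, the first two uniformly in such parameters (Moschovakis 1974, 2009).

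- Every $\Pi^1_1$ formula is equivalent to an atom of a positive first order inductive definition (Kleene).
- For every $\Pi^1_1$ formula $\psi(X)$ there is a $\Pi^1_1$ formula that selects exactly one solution of $\psi$ whenever there is one. The same holds for $\Sigma^1_2$ (Novikov, Kondô, Addison).
- If $V=L$, the subsets of $\mathbb N$ have a well-order of type $\omega_1$ for which "the sections $Z_i$ of $Z$ enumerate the sets up to and including $Y$" is $\Sigma^1_2$ (Gödel, Addison).

**Theorem 6.8.** *Over $\mathbb N$, every $\Sigma^1_2$ formula is equivalent to a paradox-free formula. The statement that every second order formula is equivalent over $\mathbb N$ to a paradox-free formula holds if $V=L$, and fails in the extension of $L$ by one Cohen real. It is therefore independent of ZFC, if ZFC is consistent.*

*Proof.* By the first fact, $\Pi^1_1$ formulas have paradox-free equivalents. By the second, a $\Sigma^1_2$ formula can be written as $\exists X\psi$, where $\psi$ is $\Pi^1_1$ and has at most one solution. Proposition 6.2 then applies.

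*The case $V=L$.* Uniformising the relation in the third fact gives a $\Sigma^1_2$ formula $\iota(Y,Z)$ that assigns to each $Y$ exactly one such enumeration $Z$. It has a paradox-free equivalent. For paradox-free $\psi(Y)$ with $Y$ unary, consider

$$\iota(Y,Z)\wedge\psi(Y)\wedge\forall i\,(\psi(Z_i)\Rightarrow Z_i=Y).$$

This formula has exactly one solution $(Y,Z)$ if $\psi$ has a solution, and none otherwise. Code the pair by one relation, and extract $Y$, $Z$ and $Z_i$ by non-recursive definitions. Proposition 6.2 then expresses $\exists Y\psi$. Induction on second order formulas completes this case.

*An absoluteness property.* Let $\varphi$ be paradox-free over $\mathbb N$. Form a second order formula $\varphi^g$ from the inside out. Replace each definition by the statement that its defined symbols form a fixpoint of $T$ without loops, and read *let* as existential quantification. By Proposition 4.4, $\varphi^g$ is equivalent to $\varphi$.

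Let $H$ be an inner model that contains every relation on $\mathbb N$ definable in $V$ from parameters in $H$. We claim that, for parameters in $H$, the formula $\varphi$ holds in $V$ iff $\varphi^g$ holds in $H$.

By induction, the translated bodies compute the true operator $T$ on relations in $H$. The well-founded interpretation $M$ lies in $H$, and it has no loops. Any other fixpoint $X\in H$ has the loop $D(X)$, which also lies in $H$. So $M$ is the only fixpoint without loops in the sense of $H$. This proves the claim for definitions and for *let*, and the other cases are immediate.

*The Cohen extension.* Let $V=L[c]$, where $c$ is Cohen generic over $L$. We use standard properties of Cohen forcing (Jech 2003). The set

$$\mathcal A=\{Y\subseteq\mathbb N\mid\text{every subset of }\mathbb N\text{ is in }L[Y]\}$$

is second order definable, because "$Z\in L[Y]$" is $\Sigma^1_2$. Suppose a paradox-free $\varphi(Y)$ defines it.

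Let $c_0$ consist of the even bits of $c$. Then $V$ is a Cohen extension of $H=L[c_0]$, so $c_0\notin\mathcal A$. By homogeneity of the forcing, $H$ has the closure property above. Hence $L[c_0]\models\neg\varphi^g(c_0)$.

As $c_0$ is generic over $L$, some finite initial segment $p$ of $c_0$ forces that the generic real does not satisfy $\varphi^g$. Change finitely many bits of $c$ to obtain a real $c'$ that extends $p$. Then $c'$ is generic over $L$ and $L[c']=V$. So $\varphi(c')$ is false in $V$, although $c'\in\mathcal A$. This is a contradiction. ∎

## 7 Conclusion

Nesting definitions by ultimate approximation turns first order logic into second order logic. On finite structures, each further level of nesting supplies one block of quantifiers. Rewriting templates into FO(ID\*) therefore gives no polynomial bound unless P = NP.

Excluding paradoxes does not restore the bound unless P = UP. Paradox-free definitions cannot search a black box, but they can find a least witness whenever there is one. With random built-in relations on finite ordered structures, or with $V=L$ on the natural numbers, this recovers all of second order logic. A template system that keeps this semantics can guarantee polynomial evaluation by admitting only paradox-free monotone and ordered inductions.

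We have not determined the power of paradox-free formulas on finite ordered structures without built-in relations. It lies between UP and PH, and Theorem 6.7 shows that a black box construction cannot reach NP.
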